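# Parallel Normalization for Universal Dynamics in Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard consensus protocol on a sphere, identical agents move toward a positively weighted average of their neighbors. Undirected networks are gradient systems. Directed networks were recently shown to admit attracting rotations, but the range of motions they can sustain has been unknown. We determine this range in every dimension. Any continuous vector field on a product of spheres is followed, to any accuracy and for all time after a short transient, by designated agents of a fixed strongly connected network, in a reference frame that the network selects. This holds from every initial state of those agents, with probability arbitrarily close to one when the other agents start at random. In a fixed frame, the realizable fields are exactly the orthogonally equivariant ones. Attraction alone can therefore produce repulsion, arbitrary formations, and chaos. The proof treats the agents as parallel normalization units.

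## 1 Introduction

Consensus on the sphere is a basic model of collective behavior. Each agent holds a unit vector in $\mathbb R^d$ and turns toward a weighted average of its neighbors. For $d=2$ this is the Kuramoto model with identical frequencies, and for larger $d$ it is the Lohe model. The discrete-time version is also a masked self-attention layer with normalization and identity value matrix (Wu et al., 2024). Every interaction is attractive, and most of the theory concerns convergence to agreement.

For symmetric weights and $d\ge3$, every connected network reaches consensus from almost every initial state (Markdahl et al., 2018). Sidorenko and Thunberg (2026) recently found strongly connected directed networks with attracting rotations for $d=2,3$. Their examples show that consensus is not the only outcome. The general question has remained open: which motions can a fixed network of purely attractive agents sustain, and which arise from typical initial states?

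We answer it using an idea of Ni et al. (2025). They showed that one normalization unit between affine layers represents the activation $\phi(t)=t/\sqrt{1+t^2}$, so that many small units in parallel are universal approximators. A consensus network is also a collection of small normalization units. However, it has no biases, its weights are nonnegative scalars, and its initial state is not under our control.

We show that normalization overcomes all three restrictions. Its derivatives are projections, which generate all matrices (Lemma 4.1). A subnetwork can hold a regular simplex in place, which supplies biases (Lemma 4.2). Large populations can assemble this simplex from random initial states (Lemma 4.5). Together these give a universal approximation theorem for the dynamics (Theorem 4.1) and a characterization of the realizable vector fields (Theorem 4.2). Section 5 treats unweighted graphs and discrete time.

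## 2 Related Work

### 2.1 Consensus on Spheres

Thunberg and Sidorenko (2026) give a discrete-time counterpart of the symmetric theory. Strongly connected directed networks reach consensus when all agents start in an open hemisphere (Lageman and Sun, 2016), and Wu et al. (2024) prove related collapse results for masked attention. On the circle, Sarlette and Sepulchre (2009) exhibit limit cycles. They also observe that essentially any behavior is possible if the graph may vary freely in time.

The closest result is that of Sidorenko and Thunberg (2026), who construct attracting rotations in discrete time with as few as three agents for $d=2$ and six for $d=3$. Our networks are much larger. In return, they realize arbitrary dynamics in all dimensions, with fixed weights and from most initial states.

### 2.2 Normalization and the Realization of Dynamics

We use the representation of $\phi$ and the parallel construction of Ni et al. (2025, Lemma 4.2 and Corollary 4.1). Ni et al. (2026) exploit a nearly linear regime of normalization, as we do.

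Realization theorems are known for competitive systems (Smale, 1976) and recurrent neural networks (Funahashi and Nakamura, 1993; Vakulenko, 2000). Those models allow freely chosen nonlinearities, or signed weights and biases.

We also borrow time-scale separation (Kokotović et al., 1986), the rigidity argument of formation control (Krick et al., 2009), and the Möbius reduction of identically forced agents (Watanabe and Strogatz, 1994; Lipton et al., 2021). The sign reversal in Lemma 3.1 is the geometric phase of Pancharatnam (1956).

## 3 Preliminaries and Averaging Circuits

Fix $d\ge2$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. Write
$$\nu(h)=h/|h|,\qquad P_u=I-uu^\top\quad(u\in\mathbb S).$$
Up to the factor $\sqrt d$, the map $\nu$ is RMS normalization. For tuples of vectors, $\|\cdot\|$ is the largest Euclidean norm of a component, and $O(d)$ acts componentwise. *Random* points of $\mathbb S$ are independent and uniform.

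### 3.1 Consensus Networks

**Definition 3.1 (Network).** A network with weights $a_{ij}\ge0$ is the system
$$\dot x_i=P_{x_i}\sum_{j=1}^N a_{ij}x_j,\qquad x_i\in\mathbb S.\tag{1}$$
The sum is the *input* of agent $i$. An *$\eta$-solution* is a continuous, piecewise $C^1$ curve that satisfies (1) after an error of norm at most $\eta$ is added to each input.

### 3.2 Averaging Circuits

**Definition 3.2 (Circuit).** A circuit has unit-vector inputs $X$ and gates $Y_k=\nu(H_k)$. Each $H_k$ is a fixed nonnegative combination of inputs and earlier gates. An *output* is a nonnegative combination of inputs and gates. The circuit is *regular* at $X$ if no $H_k$ vanishes there.

The regular set is open and $O(d)$-invariant. On it, every output is smooth and equivariant.

### 3.3 Structural Properties of Circuits

The derivative of $\nu$ at $u\in\mathbb S$ is $P_u$. The first lemma obtains a negative sign from these derivatives.

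**Lemma 3.1.** *There are finite products $Q_1,Q_2$ of projections $P_u$ with $Q_1+Q_2=-I/8$.*

The second shows that fast agents evaluate a circuit.

**Lemma 3.2.** *Let a circuit be regular on a compact set $K$. For all $L>0$ and $\beta,r,\tau\in(0,1]$, there are speeds $\omega_k>0$ with the following property. Let $X(t)\in K$ be $L$-Lipschitz on an interval starting at $0$, and suppose that*
$$\dot y_k=P_{y_k}\big(\omega_kH_k(X,y_1,\dots,y_{k-1})+e_k\big),\quad |e_k|\le1,\quad \langle y_k(0),Y_k(X(0))\rangle\ge-1+\beta .$$
*Then $|y_k(t)-Y_k(X(t))|\le r$ for every $k$ and every $t\ge\tau$ in the interval.*

Random initial gate states satisfy the hypothesis with probability tending to one as $\beta\to0$. Both proofs are in Appendix A.

## 4 Universal Approximation by Consensus Networks

We first approximate functions, then dynamics from prepared initial states, and finally dynamics from random initial states. Complete proofs are in Appendix B.

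### 4.1 Representation Capacity of Circuits

Let $p=(p_0,\dots,p_d)$ be a regular simplex in $\mathbb S$. Since its vertices span $\mathbb R^d$ and sum to zero, every vector is a positive combination of them. We give circuits $d+1$ extra inputs $Z=(z_0,\dots,z_d)$, called *anchors*.

**Lemma 4.1.** *For every continuous $F:\mathbb S^m\to\mathbb R^d$ and $\epsilon>0$, some circuit is regular on $\mathbb S^m\times\{p\}$ and has an output $\hat F$ with $|\hat F(x;p)-F(x)|\le\epsilon$ for all $x$.*

*Proof Sketch.* Normalization near a constant vector applies a projection. By Lemma 3.1, circuits then approximate all affine layers, and the construction of Ni et al. applies.

### 4.2 Approximation from Prepared Initial States

The anchors are themselves agents, so the network must hold them in place.

**Lemma 4.2 (Frame network).** *There is a network with an equilibrium $\mathbf z^*$ at which $d+1$ of its agents, the anchors, form $p$, and such that:*

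1. *the orbit $O(d)\mathbf z^*$ uniformly attracts an open neighborhood of itself;*
2. *for every $r>0$ there is $\eta>0$ such that $\eta$-solutions starting within $\eta$ of the orbit remain within $r$ of it forever.*

We single out $m$ *visible* agents $x=(x_1,\dots,x_m)$ and call the others *hidden*.

**Definition 4.1 (Tracking).** Let $f$ be a continuous tangent vector field on $\mathbb S^m$. Let $x^0\in\mathbb S^m$ and $g\in O(d)$. A curve $x(t)$ *$\epsilon$-tracks $f$ from $(x^0,g)$ after time $t_0\le\epsilon$* if $\|x(t)-x^0\|\le\epsilon$ on $[0,t_0]$ and some curve $R:[t_0,\infty)\to O(d)$ satisfies
$$\|\dot x-Rf(R^\top x)\|\le\epsilon,\qquad\|\dot R\|\le\epsilon,\qquad\|R(t_0)-g\|\le\epsilon .$$

In the frame $R$, the state $\xi=R^\top x$ then obeys $\|\dot\xi-f(\xi)\|\le2\epsilon$ for all later time.

**Lemma 4.3 (Core network).** *Given $f$ and $\epsilon$, there is a circuit with gates $Y_k(x;Z)$ such that the following holds for every $\beta\in(0,1/2]$. There are $\eta,t_0>0$ and a network made of visible agents, gate agents $y_k$, and a frame network that receives no outside input. In every $\eta$-solution starting within $\eta$ of a state $(x^0,y^0,g\mathbf z^*)$ with*
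$$\langle y_k^0,Y_k(x^0;gp)\rangle\ge-1+2\beta\quad\text{for all }k,\tag{2}$$
*the visible agents $\epsilon$-track $f$ from $(x^0,g)$ after time $t_0$. The frame $R$ is a smooth function of the anchors.*

### 4.3 Approximation from Random Initial States

A randomly started frame network may find its simplex only with small probability. We therefore use many copies and make the failed ones cancel.

**Lemma 4.4 (Seed circuit).** *Let $v_1,\dots,v_q\in\mathbb S$ and $\theta>0$. There is a circuit with gates $U_1,\dots,U_q$, and a compact set of inputs of probability at least $1-\theta$, on which the circuit is regular and $|U_i-gv_i|\le\theta$ for all $i$. Here $g\in O(d)$ is the Gram–Schmidt orthonormalization of the first $d$ inputs.*

For random inputs, $g$ is Haar distributed. The seed must now set the frame without disturbing it later.

**Lemma 4.5 (Initialization).** *Given a core network and $\eta\in(0,1]$, one can replace its frame agents by new agents, obtaining a network with all weights positive, and choose $t_1\le\eta$ so that the following holds. If the new agents start at random, then with probability at least $1-\eta$, for every initial state of the retained agents:*

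1. *the retained agents move by at most $\eta$ during $[0,t_1]$;*
2. *on $[t_1,\infty)$ they are components of an $\eta$-solution of the core whose frame components start within $\eta$ of $g\mathbf z^*$.*

*Here $g$ is a Haar-distributed function of the initial states of the new agents.*

*Proof Sketch.* Each frame agent becomes a large, strongly coupled population. While a population is incoherent, a weak seed signal decides the direction in which it synchronizes. Afterwards it acts as one agent, and the seed is only a small error.

**Theorem 4.1 (Universal approximation of dynamics).** *Let $d\ge2$ and $m\ge1$. For every continuous tangent vector field $f$ on $\mathbb S^m$ and every $\epsilon>0$, there are a network with all weights positive and a time $t_0\le\epsilon$ with the following property. Start the visible agents at any $x^0$ and the hidden agents at random. With probability at least $1-\epsilon$, the visible agents $\epsilon$-track $f$ from $(x^0,g)$ after time $t_0$, where $g$ is a Haar-distributed function of the hidden initial state.*

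The failure probability cannot in general be zero, because initial states in an open hemisphere lead to consensus.

Call $f$ *realizable* if for every $\epsilon>0$ there are a strongly connected network and $t_0\le\epsilon$ such that, for every $x^0$ and random hidden agents, with probability at least $1-\epsilon$,
$$\|x(t)-x^0\|\le\epsilon\quad(t\le t_0),\qquad \|\dot x-f(x)\|\le\epsilon\quad(t\ge t_0).\tag{3}$$

**Theorem 4.2 (Characterization).** *A continuous tangent vector field $f$ on $\mathbb S^m$ is realizable if and only if $f(gx)=gf(x)$ for all $g\in O(d)$ and all $x$.*

In particular, system (1) with arbitrary *signed* weights is realizable by a purely attractive network.

**Corollary 4.1 (Arbitrary formations).** *For every $q\in\mathbb S^m$ and $\delta>0$, some strongly connected network has the following property. From any visible initial state, with random hidden agents and probability at least $1-\delta$, the visible agents eventually remain within $\delta$ of $O(d)q$.*

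**Corollary 4.2 (Chaos).** *For every $d\ge2$, some strongly connected network has positive topological entropy.*

**Summary.** Up to arbitrarily small error, orthogonal symmetry is the only constraint that attractive coupling places on the visible agents.

## 5 Extensions to Structured Networks

The weights can be encoded in the graph. The same construction covers the discrete-time protocol
$$x_i^+=\nu\Big(\sum_j a_{ij}x_j\Big).\tag{4}$$

**Theorem 5.1 (Unweighted graphs and discrete time).** *For every $f$ and $\epsilon$, there is a strongly connected digraph with weights in $\{0,1\}$ and disjoint vertex sets $V_1,\dots,V_m$ with the following property. For each $(x^0,g)$, there is a nonempty open set of initial states from which the normalized means over $V_1,\dots,V_m$ $\epsilon$-track $f$ from $(x^0,g)$, after a constant rescaling of time. This holds for (1), and for (4) with geodesic interpolation between steps.*

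The proof is in Appendix C. With weights in $\{0,1\}$, (4) is the masked attention layer of Wu et al. (2024) with zero query and key matrices and identity value matrix. The mask alone can thus encode arbitrary dynamics.

## 6 Conclusion

A directed consensus network can use its own normalization to build biases, signed linear maps, and activations. As a result, it can follow any equivariant vector field from most initial states, and any vector field at all in a frame of its own choosing.

**Limitations and Future Work.** We give no bounds on network size or weights, and we report no experiments. The all-time estimates concern vector fields, so they do not keep a trajectory near one prescribed orbit forever. For unweighted graphs and discrete time, we prove tracking only from an open set of initial states. Efficient constructions and a high-probability version of Theorem 5.1 remain open.

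## A Mathematical Proofs in Section 3

### A.1 Proof of Lemma 3.1

For orthonormal $a,b$, put $u_\vartheta=a\cos\vartheta+b\sin\vartheta$ and
$$\Pi(a,b)=P_{u_\pi}P_{u_{2\pi/3}}P_{u_{\pi/3}}.$$
This product fixes $\{a,b\}^\perp$. Starting from $b$, each factor turns the vector by $\pi/3$ and halves it, so $\Pi(a,b)b=-b/8$. Set
$$Q_1=\Pi(e_d,e_{d-1})\cdots\Pi(e_d,e_1)P_{e_d},\qquad Q_2=\Pi(e_1,e_d)P_{e_{d-1}}\cdots P_{e_1}.$$
Evaluating on the standard basis gives $Q_1=-P_{e_d}/8$ and $Q_2=-e_de_d^\top/8$. ∎

### A.2 Proof of Lemma 3.2

By compactness there are $\mu,W,L'>0$ such that the exact gate inputs have norm at least $\mu$ on $K$, the coefficients of each $H_k$ sum to at most $W$, and each $Y_k(X(t))$ is $L'$-Lipschitz.

Choose constants from the last gate backward, starting with $(r_k,\tau_k)=(r,\tau)$. Let $\kappa_k>0$ be the minimum of $1-c^2$ on $I_k=[-1+\beta/2,\,1-r_k^2/2]$, and set
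$$\omega_k=\frac{2(1+L'+4/\tau_k)}{\mu\kappa_k},\quad r_{k-1}=\min\Big\{r_k,\frac{\mu\kappa_k}{2W}\Big\},\quad \tau_{k-1}=\min\Big\{\frac{\tau_k}2,\frac{\beta/2}{\omega_kW+1+L'}\Big\}.$$

We show by induction that $|y_k-Y_k|\le r_k$ for $t\ge\tau_k$. Let $c=\langle y_k,Y_k\rangle$. Since $|\dot c|\le\omega_kW+1+L'$, we have $c(\tau_{k-1})\ge-1+\beta/2$. From then on, all earlier gates have error at most $r_{k-1}$. Whenever $c\in I_k$, therefore,
$$\dot c\ge\omega_k\big(\mu(1-c^2)-Wr_{k-1}\big)-1-L'\ge4/\tau_k .$$
So $c$ reaches $1-r_k^2/2$ by time $\tau_k$ and never falls below it. ∎

## B Mathematical Proofs in Section 4

### B.1 Proof of Lemma 4.1

Let $\mathcal C$ be the uniform closure of the outputs $x\mapsto\hat F(x;p)$ of circuits regular on $\mathbb S^m\times\{p\}$. It contains each $x_i$ and every constant. It is closed under nonnegative combinations, and under $F\mapsto\nu(F)$ when $F$ is nowhere zero.

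For $F\in\mathcal C$ and $u\in\mathbb S$, the maps $\delta^{-1}(\nu(u+\delta F)-u)$ lie in $\mathcal C$ for small $\delta>0$ and converge uniformly to $P_uF$. Lemma 3.1 now gives $-F\in\mathcal C$.

Thus $\mathcal C$ is a vector space invariant under every $uu^\top=I-P_u$. The products $uu^\top vv^\top=\langle u,v\rangle uv^\top$ span all matrices. So $\mathcal C$ is invariant under all matrices and contains all affine maps.

For a scalar affine function $\ell$ and $v\in\mathbb R^d$, the identity of Ni et al. (2025) gives
$$ve_1^\top\,\nu\big(\ell(x)e_1+e_2\big)=v\,\phi(\ell(x)).$$
Hence $\mathcal C$ contains every shallow $\phi$-network. Shallow networks with a continuous sigmoidal activation are uniformly dense on compact sets (Cybenko, 1989), and $(1+\phi)/2$ is such an activation. ∎

### B.2 Proof of Lemma 4.2

**Step 1: The circuit.** Let $S=\sum_jz_j$ and $c=|p_0+p_1|>0$. For each vector $u$, fix a positive combination $L_u(Z)$ of the anchors with $L_u(p)=u$. For a product $Q=P_{u_n}\cdots P_{u_1}$ and a gain $T>0$, form
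$$Y_1=\nu(TS+L_{u_1}),\qquad Y_{k+1}=\nu(Y_k+L_{u_{k+1}-u_k}),\qquad O_Q=Y_n+L_{-u_n}.$$
At $Z=p$, gate $k$ has input $u_k$. Hence $O_Q(p)=0$, and $DO_Q(p)=TQ\,DS+O(1)$ as $T\to\infty$.

Give anchor $i$ the input
$$F_i(Z)=\sum_{j\ne i}\nu(z_i+z_j)+\frac8{cT}(O_{Q_1}+O_{Q_2}).$$
Since $F_i(p)=(d-1)p_i/c$, the field $(P_{z_i}F_i)_i$ vanishes at $p$.

**Step 2: The reduced Jacobian.** By Lemma 3.1, the Jacobian $J_T$ of this field at $p$ converges, as $T\to\infty$, to the Jacobian of
$$P_{z_i}\Big(\sum_{j\ne i}\nu(z_i+z_j)-\frac Sc\Big)=\sum_{j\ne i}\Big(\frac1{|z_i+z_j|}-\frac1c\Big)P_{z_i}z_j .$$
The limit is $-c^{-3}\Gamma^\top\Gamma$, where $\Gamma v=(\langle v_i,p_j\rangle+\langle p_i,v_j\rangle)_{i<j}$ for tangent vectors $v$.

If $\Gamma v=0$, then $\langle v_i,p_j\rangle+\langle p_i,v_j\rangle=0$ for all $i,j$, including $i=j$. Summing over $j$ gives $\sum_jv_j=0$. So $v_i=Mp_i$ for a linear map $M$, which must be skew-symmetric. Hence, for a fixed large $T$, all but at most $d_0=d(d-1)/2$ eigenvalues of $J_T$ have negative real part.

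**Step 3: The network.** Turn each gate into an agent with input $\omega H_k$. The anchors $p$ and the exact gate values form an equilibrium $\mathbf z^*$. In anchor and gate blocks, its Jacobian is
$$J=\begin{pmatrix}A&B\\ \omega C&\omega E\end{pmatrix}.$$
Here $E$ is block triangular with diagonal blocks $-|H_k|I$. Differentiating the gate equilibrium equations gives $A-BE^{-1}C=J_T$. Moreover,
$$\det(\lambda-J)=\det(\lambda-\omega E)\,\det\big(\lambda-A-B(\lambda/\omega-E)^{-1}C\big).$$
As $\omega\to\infty$, the second factor tends locally uniformly to $\det(\lambda-J_T)$. So one group of eigenvalues of $J$ converges to the spectrum of $J_T$. The limit of $J/\omega$ shows that the others, divided by $\omega$, converge to the spectrum of $E$.

For large $\omega$, therefore, at most $d_0$ eigenvalues fail to have negative real part. The orbit of $\mathbf z^*$ consists of equilibria and has dimension $d_0$. Its tangent space is thus $\ker J$, and $J$ is stable on an invariant complement.

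**Step 4: Attraction.** Choose $t_*$ so that $e^{t_*J}$ is within $1/4$ of the spectral projection onto $\ker J$. Rotate a state near the orbit so that $\mathbf z^*$ is its nearest orbit point. Taylor expansion shows that the time-$t_*$ map at least halves its distance to the orbit. This proves (1).

By Gronwall's inequality, an $\eta$-solution departs from the exact flow by $O(\eta)$ over time $t_*$. Its distances to the orbit at times $kt_*$ therefore satisfy $\delta_{k+1}\le\delta_k/2+O(\eta)$. Between these times the distance is $O(\delta_k+\eta)$. This proves (2). ∎

### B.3 Proof of Lemma 4.3

We may assume $\epsilon\le1$. By Lemma 4.1, choose outputs with $|\hat F_i(x;p)-f_i(x)|\le\epsilon/4$. Let $R(Z)$ be the orthogonal polar factor of $\sum_jz_jp_j^\top$. It is smooth near $O(d)p$, and $R(gp)=g$.

By equivariance and compactness, $O(d)p$ has a compact neighborhood $\mathcal N$ such that the circuit is regular on $\mathbb S^m\times\mathcal N$ and satisfies there
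$$|\hat F_i(x;Z)-Rf_i(R^\top x)|\le\epsilon/2 .$$

Turn the gates into agents. Give visible agent $i$ the input $\hat F_i$, evaluated on the actual agents. For small $\eta$, Lemma 4.2 keeps the frame as close as we wish to its orbit of equilibria. Thus $Z\in\mathcal N$ and $\|\dot R\|\le\epsilon/2$ forever.

The speeds of $x$ and $Z$ have a bound $L\ge1$ that does not depend on the gate speeds. Take $t_0=\epsilon/(2L)$. Apply Lemma 3.2 with $\tau=t_0$ and with $r$ so small that gate errors change each output by at most $\epsilon/4$. For small $\eta$, condition (2) implies the lemma's initial condition.

Since $P_{x_i}$ fixes $Rf_i(R^\top x)$, we obtain $\|\dot x-Rf(R^\top x)\|\le3\epsilon/4+\eta$ for $t\ge t_0$. The requirements on $x$ before $t_0$ and on $R(t_0)$ follow from the speed bounds when $\eta$ is small. ∎

### B.4 Proof of Lemma 4.4

Let $\rho$ denote the first $d$ inputs. Choose $K_0=\{|\det\rho|\ge c_0\}$, with $c_0>0$, of probability greater than $1-\theta/2$. By a union bound, it suffices to approximate one map $\Psi(\rho)=g(\rho)v_i$ with arbitrarily high conditional probability, uniformly over $\rho\in K_0$. Both $K_0$ and $\Psi$ respect the action of $O(d)$. Fix a small $\alpha>0$.

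**Step 1: Testing a frame.** Put $c'=|2p_0+p_1|$. Consider the outputs $S$ and
$$c'\nu(2z_i+z_j)+2S-2z_i-z_j\qquad(i<j),$$
listed as $\chi_1,\dots,\chi_l$. They are regular everywhere and odd in $Z$. The defect $\Delta(Z)=\max_k|\chi_k(Z)|$ vanishes exactly when $Z$ has the Gram matrix of $p$, that is, on $O(d)p$.

**Step 2: Computing with a good frame.** Extend $\Psi$ continuously from $K_0$, apply Lemma 4.1, and normalize. This gives a gate $Y(\rho;Z)$ with $|Y-\Psi|<\alpha$ on $K_0\times\{p\}$. By equivariance and compactness, regularity and this estimate hold on $K_0\times\{\Delta\le a_0\}$ for some $a_0>0$.

Add a small positive multiple of a fresh random input to every gate used in $Y$. The estimate persists, and the circuit is now almost surely regular for every $Z$.

**Step 3: Sampling a frame.** The Euler step $x_i\mapsto\nu(x_i+h\sum_j a_{ij}x_j)$ of the frame network is a circuit, regular everywhere for small $h$. Let $Z$ be the anchors after many steps from fresh random inputs. Its law is invariant under $Z\mapsto-Z$.

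By Lemma 4.2(1), there is $\pi_0>0$, depending only on $d$, such that for any $a>0$ a suitable scheme has $\Pr(\Delta\le a)\ge\pi_0$. Use this with $a=a_0\alpha^{4J}$, where $J=\lceil1/\alpha\rceil$. By pigeonhole, one of the values $a=a_0\alpha^{4j}$ with $0\le j<J$ satisfies
$$\Pr(\alpha^4a<\Delta\le a)\le\alpha .$$
Fix this $a$. The event $G=\{\Delta\le\alpha^4a\}$ has probability at least $\pi_0$.

**Step 4: Cancelling bad frames.** For $\lambda\in[0,1]^l$, put
$$H=(\alpha^3a)^{-1}\sum_k\lambda_k\chi_k(Z).$$
On $G$ we have $|H|\le l\alpha$. If $\Delta>a$, then some $|\chi_k|>a$. Varying that coordinate shows that the $\lambda$ with $|H|\le1/\alpha$ have volume at most $2\alpha^2$. By Fubini's theorem, we can fix $\lambda$ so that $E=\{\Delta>a,\ |H|>1/\alpha\}$ satisfies $\Pr(G\cup E)\ge1-3\alpha$.

With a fresh random input $\rho'$, form $V=\nu(Y+H+\alpha\rho')$. Then $V=\Psi+O(\alpha)$ on $G$, and $V=\nu(H)+O(\alpha)$ on $E$. Oddness gives $\mathbb E[\nu(H)\mathbf 1_E]=0$. Hence
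$$\mathbb E[V\mid\rho]=\Pr(G)\,\Psi(\rho)+O(\alpha)\qquad(\rho\in K_0),$$
with constants depending only on $d$.

Normalize the average of many copies of $V$ that share $\rho$ and are otherwise independent. By Chebyshev's inequality, the result is $\Psi+O(\alpha/\pi_0)$ with conditional probability as close to one as we wish. Take $\alpha$ small, and pass to a compact subset of the resulting event. ∎

### B.5 Proof of Lemma 4.5

**Step 1: Agents with a common input.** Let $\Phi_t$ be the flow of $\dot y=P_yh(t)$, where $h$ is continuous. Define $w$ by
$$\dot w=\tfrac12(1+|w|^2)h-\langle w,h\rangle w,\qquad w(0)=0.\tag{5}$$
Direct differentiation gives
$$\tfrac{d}{dt}\log(1-|w|^2)=-\langle h,w\rangle,\qquad \tfrac d{dt}\log|y-w|^2=-\langle h,y+w\rangle .$$
So $|w|<1$ always. The spherical divergence of $P_yh$ is $-(d-1)\langle h,y\rangle$. It follows that $\Phi_t$ carries the uniform measure to the density
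$$\big((1-|w|^2)/|y-w|^2\big)^{d-1}.$$

By symmetry, the mean of this density is $M(w)=k(|w|)w$. The density increases with $\langle y,w\rangle$, so $k>0$. Expansion at $w=0$ gives $k(0)=2(d-1)/d$, and concentration gives $k(r)\to1$ as $r\to1$. Thus $k$ is continuous on $[0,1]$, with minimum $c>0$.

We can also write $y=q/s$, where $\dot q=sh$, $\dot s=\langle h,q\rangle$, $s(0)=1$, and $s=|q|>0$. This system is linear. Hence $\{y\in\mathbb S:\langle\Phi_ty,u\rangle>b\}$ is always the intersection of $\mathbb S$ with a half-space.

Empirical measures converge in probability uniformly over half-spaces (Vapnik and Chervonenkis, 1971). For any $\gamma>0$, a large random population therefore has half-space discrepancy at most $\gamma/2$ with high probability. Integrating over $b\in[-1,1]$ shows that its mean then satisfies
$$|\bar y(t)-M(w(t))|\le\gamma\quad\text{for all }t\text{ and every input }h.\tag{6}$$

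**Step 2: The network.** Replace frame agent $i$ by a population with mean $\bar y_i$. Every agent that listened to $i$ now listens to $\bar y_i$ with the same weight.

Add the circuit of Lemma 4.4 for $v_i=\mathbf z_i^*$, with accuracy $\theta/3$. Its inputs and gates become agents, and $u_i$ denotes the agent for $U_i$. Finally, add $\iota>0$ to every weight. All members of population $i$ receive the input
$$h_i=\Omega\bar y_i+\sum_j a_{ij}\bar y_j+\kappa u_i+\iota\Sigma,$$
where $\kappa=\eta/2$, $\Sigma$ is the sum of all $N$ agents, and $j$ ranges over the frame.

We choose, in order, a small $\theta$, a large $s_0$, a large $\Omega$, the population size, the speeds of the seed gates, and $\iota$. The last three choices ensure that the following hold with probability at least $1-\eta$:

- Estimate (6) holds for every population, with $\Omega\gamma+\iota N\le1/\Omega$.
- We have $|u_i(t)-g\mathbf z_i^*|\le\theta$ on $[\Omega^{-2},1]$.

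The second property follows from Lemma 3.2 on a compact neighborhood of the set in Lemma 4.4, because the seed inputs move at speed at most $\iota N$. The event used depends only on the initial states of the new agents.

Let $w_i$ solve (5) for $h_i$, and put $b_i=h_i-\Omega M(w_i)$. Then $|b_i|\le B$, where $B$ is two plus the largest row sum of the core.

**Step 3: The seed selects the direction.** On $[0,s_0/\Omega]$, Gronwall's inequality gives $|w_j|=O(1/\Omega)$ for all $j$. Thus $\bar y_j=O(1/\Omega)$. As $\Omega\to\infty$, the function $W(s)=\Omega w_i(s/\Omega)$ therefore satisfies
$$W'=\tfrac12\big(k(0)W+\kappa u_i\big)+o(1)\quad\text{on }[0,s_0].$$
Put $\Lambda=\kappa(e^{k(0)s_0/2}-1)/k(0)$. For large $\Omega$ we obtain $|W(s_0)-\Lambda g\mathbf z_i^*|\le2\theta\Lambda$. At time $s_0/\Omega$, provided $\theta\le1/4$, this gives
$$|w_i|\ge\Lambda/(2\Omega),\qquad|\nu(w_i)-g\mathbf z_i^*|\le4\theta .$$

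**Step 4: The population synchronizes.** Write $r=|w_i|$ and $z_i=\nu(w_i)$. By (5),
$$\dot r=\tfrac12(1-r^2)\big(\Omega k(r)r+\langle b_i,z_i\rangle\big),\qquad \dot z_i=\frac{1+r^2}{2r}P_{z_i}b_i.\tag{7}$$
Choose $s_0$ so that $c\Lambda\ge11B/\theta$. From time $s_0/\Omega$ onward, $r$ increases and $\dot r\ge\frac{c\Omega}4r(1-r^2)$.

While $r\le1/2$, it grows exponentially at rate at least $3c\Omega/16$. During this phase, $z_i$ moves by at most
$$\int\frac Br\,dt\le\frac{32B}{3c\Lambda}\le\theta .$$
Afterwards $|\dot z_i|\le2B$. The value $r=1-\theta$ is reached in time $O(\Omega^{-1}\log\Omega)$.

Set $t_1=\Omega^{-1/2}$. For large $\Omega$, we have $|z_i(t_1)-g\mathbf z_i^*|\le6\theta$, and $r\ge1-\theta$ for all $t\ge t_1$. The retained agents move by at most $Bt_1$ before time $t_1$.

For $t\ge t_1$, both $\bar y_i-z_i$ and $(1+r^2)/(2r)-1$ are uniformly small when $\theta$ is small and $\Omega$ is large. By (7), the $z_i$ and the retained agents solve the core equations with error at most $\kappa+\eta/2=\eta$. ∎

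### B.6 Proof of Theorem 4.1

Apply Lemma 4.3 with $\epsilon/2$. Choose $\beta$ so that, for each fixed $(x^0,g)$, random gate states satisfy (2) with probability at least $1-\epsilon/2$. Decrease the resulting $\eta$ to at most $\min\{1,\epsilon/2\}$, and apply Lemma 4.5.

The matrix $g$ is independent of the initial states of the core gates. So (2) and the event of Lemma 4.5 hold together with probability at least $1-\epsilon$. On this event, Lemma 4.3 applies from time $t_1$. ∎

### B.7 Proof of Theorem 4.2

If $f$ is equivariant, then $Rf(R^\top x)=f(x)$, and Theorem 4.1 gives (3).

Conversely, let $f$ be realizable. Fix $x^0$, $g$, and $\epsilon<1/2$. The law of the hidden state $y$ is invariant under $g$. Hence, for some $y$, (3) holds both from $(x^0,y)$ and from $(gx^0,gy)$. The second trajectory is $g$ times the first, so
$$\|gf(x(t_0))-f(gx(t_0))\|\le2\epsilon .$$
Since $\|x(t_0)-x^0\|\le\epsilon$, letting $\epsilon\to0$ gives $f(gx^0)=gf(x^0)$. ∎

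### B.8 Proof of Corollary 4.1

Apply Theorem 4.1 to $f_i(\xi)=P_{\xi_i}q_i$. For $\xi=R^\top x$, the quantity $c_i=\langle\xi_i,q_i\rangle$ obeys $\dot c_i\ge1-c_i^2-2\epsilon$. This is at least $2\epsilon$ when $|c_i|\le1-4\epsilon$.

Each $g^\top x_i^0$ is uniform. So, with probability tending to one as $\epsilon\to0$, every $c_i(t_0)$ is at least $-1+4\epsilon$. Then every $c_i$ eventually remains at least $1-4\epsilon$. ∎

### B.9 Proof of Corollary 4.2

Take $m=3$ and $n=3(d-1)-1\ge2$. Embed $S^1\times\mathbb R^n$ as an open subset of $\mathbb S^m$.

Let $G$ be a standard horseshoe diffeomorphism of $\mathbb R^n$, compactly isotopic to the identity. It maps two disjoint slabs of $\mathcal Q=[-1,1]^n$ affinely into $[-2,2]\times(-1,1)^{n-1}$. The two ends of each slab go to first coordinates $-2$ and $2$. Let $f$ be a smooth field that agrees with the suspension of $G$ near the orbits of $\mathcal Q$ during one revolution.

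Use Lemma 4.3 with small $\epsilon$, and add a small positive number to every weight. Start the frame at $\mathbf z^*$ and the gates at their exact values. Let the visible state range over a segment that crosses $\mathcal Q$ in the first coordinate.

The successive returns $\zeta_j$ of $\xi=R^\top x$ to the section depend continuously on the initial state. While $\zeta_j\in\mathcal Q$, they satisfy $\zeta_{j+1}=G(\zeta_j)+O(\epsilon)$, with bounded return times. By the intermediate value theorem, a parameter interval on which $\zeta_j$ crosses $\mathcal Q$ contains, for each slab, a subinterval on which $\zeta_j$ lies in that slab and $\zeta_{j+1}$ crosses $\mathcal Q$. Hence all $2^k$ itineraries of length $k$ occur.

Two trajectories that stay sufficiently close have nearby return times and return points, and so have the same itinerary. We thus obtain $2^k$ trajectories separated by a fixed distance within time $O(k)$. ∎

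## C Mathematical Proofs in Section 5

### C.1 Proof of Theorem 5.1

Take the core of Lemma 4.3, with tolerance $\eta$. Its diagonal weights have no effect, so delete them. Perturb the other weights to positive rationals, changing each input by at most $\eta/2$. After rescaling time, they are positive integers $b_{ij}$ with row sums at most some $C$.

For large $D$, replace agent $i$ by the cluster $V_i=\{i\}\times\mathbb Z_D$. Vertex $v=(i,s)$ listens to all of $V_i$, and to $(j,s+1),\dots,(j,s+b_{ij})$ for each $j\ne i$. This graph is strongly connected.

Let $\bar x_i$ be the mean of $V_i$, and put $z_i=\nu(\bar x_i)$. The input of $v$ is $D\bar x_i+e_v$, where $|e_v|\le C$ and the mean of $e_v$ over $V_i$ is $\sum_jb_{ij}\bar x_j$. Suppose that every cluster has diameter at most $8C/D$.

**Continuous time.** The distance $\delta$ between two vertices of a cluster satisfies $\dot\delta\le-D\delta/2+2C$, because $\langle\bar x_i,x_v\rangle\ge1/2$. So the diameter bound persists.

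If $\Sigma_i$ is the covariance matrix of the cluster, the mean of $P_{x_v}\bar x_i$ equals $(\operatorname{tr}\Sigma_i)\bar x_i-\Sigma_i\bar x_i=O(D^{-2})$. Averaging (1) gives
$$\dot z_i=P_{z_i}\sum_jb_{ij}z_j+O(1/D).$$

**Discrete time.** Expanding (4) gives
$$x_v^+=z_i+\frac{P_{z_i}e_v}{D|\bar x_i|}+O(D^{-2}).$$
The diameter bound again persists, and
$$z_i^+=z_i+D^{-1}P_{z_i}\sum_jb_{ij}z_j+O(D^{-2}).$$
Geodesic interpolation with time step $1/D$ satisfies the same differential estimate as above.

In both cases, for large $D$, the normalized means form an $\eta$-solution of the core after the time rescaling. Start every vertex sufficiently near the corresponding component of $(x^0,Y(x^0;gp),g\mathbf z^*)$. These states form a nonempty open set, and Lemma 4.3 completes the proof. ∎
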